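# Roundoff error in the random walk Metropolis algorithm with a unimodal target

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

The random walk Metropolis algorithm is one of the simplest ways to sample from a density $\pi$ on $\mathbf R^d$. Much is known about when its transition kernel $P$ is geometrically ergodic (Mengersen and Tweedie, 1996; Roberts and Tweedie, 1996; Jarner and Hansen, 2000; Andrieu et al., 2024; Power, 2026).

These results assume exact arithmetic. Roberts, Rosenthal and Schwartz (1998) modelled finite precision by a measurable *roundoff function* $h$, with $M_h=\sup_x|h(x)-x|$ small, and by the rounded off chain

$$\widetilde P(x,A)=P(x,h^{-1}(A)).\tag{1}$$

Their main example is $h_\delta(x)=\delta\lfloor x/\delta\rfloor$, taken coordinatewise. They showed that arbitrarily small roundoff can destroy the geometric ergodicity of a general chain. They also gave a criterion for it to survive. Its main hypothesis is a drift condition

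$$PV\le(1-\beta)V+b\mathbf 1_{\mathcal B},\qquad V\ge1,\quad\beta>0,\tag{2}$$

in which $\log V$ is *uniformly continuous*. (For us the small set $\mathcal B$ will always be a ball.) They left open when such a $V$ exists.

The standard drift function for the Metropolis algorithm is $V=\pi^{-1/2}$. Its logarithm fails to be uniformly continuous whenever $\pi$ has lighter than exponential tails, for instance when $\pi$ is normal. We therefore ask: *if the target is unimodal and the exact algorithm is geometrically ergodic, must it remain so under small roundoff error?* We shall show that this holds for all unimodal targets if and only if the **proposal** has an exponential moment.

We make the following assumptions throughout. The target density $\pi$ is positive and continuous. The proposal increments $Z,Z_1,Z_2,\dots$ have a bounded density $q$, with $q(z)=q(-z)$, and $q(z)\ge q_0>0$ for $|z|\le\zeta$. Writing $\alpha(x,y)=\min(1,\pi(y)/\pi(x))$, we have

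$$Pg=Jg+(1-a)g,\qquad Jg(x)=\int q(y-x)\alpha(x,y)g(y)\,dy,\qquad a=J1.$$

This chain is reversible, irreducible, aperiodic and weak Feller, and bounded sets are small (Roberts and Tweedie, 1996). We call $\pi$ *unimodal* if all the sets

$$K(x)=\{y:\pi(y)\ge\pi(x)\}$$

are convex, as they are when $\pi$ is log-concave. We say that $q$ *has an exponential moment* if $\mathbf Ee^{\gamma|Z|}<\infty$ for some $\gamma>0$.

We start with negative results. For the Gumbel target with a Student $t$ proposal, $P$ is geometrically ergodic, but the chain rounded off by $h_\delta$ is not, for any $\delta>0$ (Proposition 2). In every dimension, every proposal without an exponential moment fails in this way, for all small $\delta$, on some log-concave target (Proposition 3). Without unimodality, even a normal proposal can give a transient chain (Proposition 1).

Our main result (Theorem 11) is the converse. If $\pi$ is unimodal, $q$ has an exponential moment, and $P$ is geometrically ergodic, then (2) holds with $\log V$ Lipschitz. We assume nothing about the differentiability or steepness of $\pi$, or the eccentricity of its contours. It follows that all sufficiently fine roundoffs converge at a common geometric rate (Theorem 12), to stationary distributions close to $\pi$ (Theorem 14). The constants that we obtain are not explicit.

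The closest earlier result known to us is one-dimensional. Mengersen and Tweedie (1996) use $V(x)=e^{s|x|}$ for targets which are log-concave in the tails, and for asymmetric targets they impose an exponential bound on $q$. Liu, Zhou and Livingstone (2026) study the ballistic motion of the chain in the tails, again on $\mathbf R$. Breyer, Roberts and Rosenthal (2001) extend the roundoff criterion to proportional errors, still assuming a suitably regular $V$. Later perturbation bounds for geometrically ergodic chains (Ferré, Hervé and Ledoux, 2013; Rudolf and Schweizer, 2018) take as an input a drift condition for the perturbed chain, or closeness of the kernels relative to a drift function. Here we determine when that input is available.

The plan is as follows. Section 2 gives the examples. Section 3 proves some auxiliary facts about nested convex sets. Section 4 constructs the drift function, by following the chain at the times when $\pi$ sets a new record. Sections 5 and 6 treat the convergence rates and stationary distributions of the rounded off chains.

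## 2. Three examples of instability.

Write $\pi\propto e^{-U}$ and $\Delta=U(x+Z)-U(x)$. For $V=e^{U/2}$ we have

$$PV(x)/V(x)-1=\mathbf E\psi(\Delta),\qquad\psi(t)=\min(1,e^{-t})(e^{t/2}-1).$$

In our examples $U$ is bounded below, so $P$ is geometrically ergodic if $\limsup_{|x|\to\infty}\mathbf E\psi(\Delta)<0$. The function $\psi$ is bounded, with $\psi(-\infty)=-1$ and $\psi(\infty)=0$. As in Jarner and Hansen (2000), it therefore suffices that, as $|x|\to\infty$,

$$|\Delta|\to\infty\text{ in probability},\qquad\liminf\mathbf P(\Delta<0)>0.\tag{3}$$

Our first example shows that some condition on the shape of $\pi$ is needed.

**Proposition 1.** *Let $d=1$ and let $q$ be standard normal. There is a smooth $\pi$ for which $P$ is geometrically ergodic, but the chain rounded off by $h_\delta$ is transient for every $\delta=2^{-k}$, $k\ge0$.*

**Proof.** The set $\bigcup_k\{x\in2^{-k}\mathbf Z:|x|\ge k\}$ is locally finite. Choose a smooth $u\ge0$ which equals $3x^2$ on this set and vanishes outside a set of finite Lebesgue measure. Let $U(x)=x^2+u(x)$. With probability tending to one as $|x|\to\infty$, we have $\Delta=2xZ+Z^2-u(x)$. This gives (3).

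As $x\to-\infty$ in $\delta\mathbf Z$, the same formula shows that $a(x)\to1$. The increment of the rounded off chain thus converges in law to $h_\delta(Z)$, and it is dominated by $|Z|+\delta$. By symmetry $\mathbf Eh_\delta(Z)=-\delta/2$. Hence for small $s>0$, the function $g(x)=e^{sx}$ satisfies $\widetilde Pg\le g$ at all lattice points below some $-R$. From such a point $x$, the chain ever reaches $[-R,\infty)$ with probability at most $e^{s(x+R)}<1$. The chain is irreducible on $\delta\mathbf Z$, so it is transient. ∎

The next two targets are log-concave. The chain rounded off by $h_\delta$ is irreducible on $\delta\mathbf Z^d$ if $2\delta\sqrt d\le\zeta$, or if $q>0$ everywhere. Geometric ergodicity would then imply that the return time $\sigma$ to $0$ has an exponential moment (Meyn and Tweedie, 1993, Chapter 15).

To bound $\sigma$ from below, put $I(s)=\mathbf E\min(|Z|,s)$. If $|x|\ge s/4$, then reaching $0$ from $x$ within $n$ steps requires $\sum_{i\le n}(\min(|Z_i|,s)+\delta\sqrt d)\ge s/4$. By Markov's inequality, there is $c_\delta>0$ such that

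$$\mathbf P_x\big(\sigma>c_\delta\,s/I(s)\big)\ge\tfrac12,\qquad s\ge1,\quad|x|\ge s/4.\tag{4}$$

**Proposition 2.** *Let $\pi(x)=\exp(-x-e^{-x})$ on $\mathbf R$, and let $q$ be a Student $t$ density. Then $P$ is geometrically ergodic. For every $\delta>0$ there is $C$ such that the chain rounded off by $h_\delta$ has $\mathbf P_0(\sigma>n)\ge\exp(-C\log^2n)$ for all large $n$. In particular, it is not geometrically ergodic.*

**Proof.** Condition (3) holds as $x\to-\infty$. As $x\to+\infty$ we have $\Delta\to Z$, and $\mathbf E\psi(Z)<0$ because $\psi(t)+\psi(-t)=-(1-e^{-|t|/2})^2$. Thus $P$ is geometrically ergodic.

Let $R=j\delta$ be large. On $[-R,0]$ we have $|U'|\le e^R$. So from $-i\delta$, where $0\le i<j$, an increment in $(-e^{-R},0)$ is accepted with probability at least $1/e$, and the result is rounded to $-(i+1)\delta$. The chain therefore goes straight from $0$ to $-R$ with probability at least $e^{-CR^2}$.

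Since $U(-R)=e^R-R$, any proposal in $[e^R/3,e^R/2]$ is now accepted. Such a proposal has probability at least $e^{-CR}$. Apply (4) with $s=e^R$, noting that $s/I(s)$ grows at least as a positive power of $s$. This gives $\mathbf P_0(\sigma>e^{cR})\ge e^{-C'R^2}$ for all large $j$, which implies the claim. ∎

Here roundoff lets the chain climb the steep side of $U$ cheaply. From there it accepts a long jump which it would otherwise reject. The same mechanism works for every heavy-tailed proposal.

**Proposition 3.** *Suppose that $q$ has no exponential moment. Then there is a log-concave $\pi$ on $\mathbf R^d$ for which $P$ is geometrically ergodic, but the chain rounded off by $h_\delta$ is not, for any $0<\delta\le\zeta/(2\sqrt d)$.*

**Proof.** Let $G(s)=\mathbf P(|Z|>s)=I'(s)$, and note that $s/I(s)\to\infty$. We claim that

$$\limsup_{s\to\infty}G(s)e^{ts/I(s)}=\infty\qquad\text{for every }t>0.$$

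Otherwise $G(s)\le Ce^{-ts/I(s)}$ for large $s$. Then eventually $I'(s)\le I(s)/(2s)$, so $I(s)=O(\sqrt s)$. Substituting this in the bound on $G$ shows that $I$ is bounded. Substituting again gives $G(s)\le Ce^{-cs}$, contrary to hypothesis.

We define numbers $A_k\ge1$ recursively, starting with $A_1=1$. Let $S_k=A_1+\dots+A_k$. By the claim, choose $s_k\ge k$ such that $N_k=s_k/I(s_k)$ satisfies

$$S_k^{-(d+1)k}\,G(s_k)\ge e^{-N_k/k}.$$

By the symmetry of $q$, choose $T_k\ge k$ such that the set $H_k=\{z:z\cdot e_1\ge1/T_k,\ s_k<|z|\le T_k\}$ has $\mathbf P(Z\in H_k)\ge G(s_k)/3$. Put $A_{k+1}=T_k^3$. Finally, let

$$U(x)=|x|^2+\phi(-x\cdot e_1),\qquad\phi(t)=\sum_{k\ge1}A_k(t-\sqrt k)_+.$$

This $U$ is a sum of convex functions of the separate coordinates. Each is minimized at $0$ and has unbounded slope in both tails. For $|z|\le R$, the function $U(x+z)$ is monotone in the coordinate in which $x$ is largest in modulus, with slope tending to infinity as $|x|\to\infty$. Since $q$ is bounded, $|\Delta|\to\infty$ in probability. Moreover, for large $x$ we have $\Delta<0$ whenever each coordinate of $Z$ has modulus in $[\zeta/(2\sqrt d),\zeta/\sqrt d]$ and sign opposite to that of $x$. So (3) holds.

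Now fix $\delta$, and let $p_i=-i\delta e_1$. For large $j$ there is $k\ge j$ with $(j-\frac12)\delta\le\sqrt{k+1}\le(j-\frac14)\delta$. The function $\phi$ is $S_k$-Lipschitz up to $\sqrt{k+1}$. So from $p_i$, where $0\le i<j$, an increment in $(-1/S_k,0)\times(0,1/S_k)^{d-1}$ raises $U$ by at most $2$, and the result is rounded to $p_{i+1}$. For large $j$ this transition has probability at least $S_k^{-(d+1)}$.

From $p_j$, an increment in $H_k$ lowers the term $\phi$ by at least $A_{k+1}/T_k=T_k^2$, and raises $|x|^2$ by at most $T_k^2$. It is therefore accepted, and it leaves the chain at distance at least $s_k/4$ from $0$. By (4), we have $\mathbf P_0(\sigma>c_\delta N_k)\ge\frac16e^{-N_k/k}$ for infinitely many $k$. Since $N_k\to\infty$, $\sigma$ has no exponential moment. ∎

## 3. Some convex geometry.

This section is deterministic. Its purpose is to replace $-\log\pi$ by a Lipschitz function which still decreases along steps that cross the contours of $\pi$ at a definite angle. The starting point is the mean width argument by which Manselli and Pucci (1991) bounded the length of steepest descent curves; see also Daniilidis et al. (2015). The averaging over directions in Lemma 4 is a variant of that argument.

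A *unit function* is an affine function on $\mathbf R^d$ whose gradient has length one. A *descent* consists of points $x_0,\dots,x_n$ and unit functions $f_0,\dots,f_{n-1}$ such that

$$r_i:=f_i(x_i)\ge0,\qquad f_i(x_j)\le0\quad\text{for }j>i.$$

Note that $r_i\le|x_{i+1}-x_i|$. We write $R_j=\sum_{i<j}r_i$ and $L_j=\sum_{i<j}|x_{i+1}-x_i|$, with $R=R_n$ and $L=L_n$. Empty maxima are zero.

**Lemma 4.** *For each $\eta\in(0,1]$ there is $C=C(d,\eta)$ such that every descent satisfies $R\le CD+\eta L$, where $D=\max_{i\le j}f_j(x_i)$.*

**Proof.** We prove the following by induction on $k$: for each $\eta$ there are $\kappa>0$ and $C$ such that the inequality holds whenever all the gradients lie within $\kappa$ of one $k$-dimensional subspace $E$. The case $k=0$ is trivial with $\kappa=\frac12$, and the case $k=d$ is the lemma.

Let $\kappa_0,C_0$ be the constants for $k-1$ and $\eta/4$, and take $\kappa\le\kappa_0/2$. Cut the indices into consecutive blocks. A block is completed by the first index at which its gradients cease to lie within $\kappa_0$ of any one $(k-1)$-dimensional subspace. The last block may be incomplete.

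Each block $I$ defines a descent, with its own $R_I,L_I,D_I$. Applying the inductive hypothesis to all but its last index gives

$$R_I\le(C_0+1)D_I+\eta L_I/4.$$

Put $t=\eta/(4C_0+4)$, and call a complete block *heavy* if $D_I>tL_I$. Then

$$R\le(C_0+1)D+\eta L/2+\sum_{I\text{ heavy}}L_I.$$

It suffices to bound the last sum by $C(D+\kappa L)$ with $C$ independent of $\kappa$, since we may then take $\kappa$ small.

Let $v_i$ be the projection of $\nabla f_i$ onto $E$. In a heavy block $I$ we can choose $i_1,\dots,i_k$ so that each $v_{i_m}$ is at distance at least $\kappa_0/2$ from the span of its predecessors. Choose also $i\le j$ in $I$ with $f_j(x_i)=D_I$, and put $y=x_i$. Consider the functions

$$g=f_j+\sum_{m=1}^ks_mf_{i_m},\qquad0\le s_m\le\frac t{2k}.$$

Since $f_{i_m}(y)\ge-L_I$, we have $g(y)\ge tL_I/2$. Also $g(x_l)\le0$ for $l$ in later blocks, and $g(x_l)\le2D$ for $l$ in earlier blocks. The gradient of $g$ is within $2\kappa$ of $\theta=v_j+\sum s_mv_{i_m}$. As the $s_m$ vary, $\theta$ covers a subset $\Theta_I$ of the ball of radius $2$ in $E$, of volume at least $(t\kappa_0/4k)^k$.

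Fix $\theta$. Let $I_1<\dots<I_p$ be the heavy blocks with $\theta\in\Theta_I$, and let $y_m,g_m$ be the corresponding points and functions. For $m<p$ we have $g_m(y_m)-g_m(y_{m+1})\ge tL_{I_m}/2$. Replacing $g_m$ by $g_p$ here costs at most $4\kappa|y_m-y_{m+1}|$. If $p\ge2$, summing gives

$$\frac t2\sum_{m=1}^pL_{I_m}\le g_p(y_1)+4\kappa L\le2D+4\kappa L.$$

The outer inequality also holds for $p=1$, by heaviness. Integrating over $\theta$ gives the required bound. ∎

We next replace $D$ by a quantity which involves only the starting point.

**Lemma 5.** *For each $\epsilon\in(0,1]$ there is $C=C(d,\epsilon)$ with the following property. If $A\ge0$ and a descent satisfies $R_j\ge\epsilon L_j-A$ for all $j$, then $L\le C(D_0+A)$, where $D_0=\max_jf_j(x_0)$.*

**Proof.** Since $R_j\le L_j$ and $r_j\le D_0+L_j$, we have

$$\epsilon L_{j+1}\le2L_j+D_0+A.\tag{5}$$

Let $C_0\ge1$ be the constant of Lemma 4 for $\eta=\epsilon/2$, and put $c=\epsilon/(4C_0)$. Call $j$ *large* if $cL_j>D_0+A$. For large $j$, Lemma 4 applied to the first $j$ steps gives $l\le m<j$ with $f_m(x_l)\ge2cL_j-A$. Hence

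$$\nabla f_m\cdot(x_l-x_0)\ge cL_j.$$

Let $j'$ be another large index with $L_{j'}\ge2L_j/c$, and let $l',m'$ correspond to it. Then $|x_{l'}-x_0|\ge cL_{j'}>L_j$, so $l'>m$. Thus $f_m(x_{l'})\le0\le f_m(x_m)$, which gives

$$\nabla f_m\cdot(x_{l'}-x_0)\le L_j\le cL_{j'}/2.$$

Since $|x_{l'}-x_0|\le L_{j'}$, it follows that $|\nabla f_m-\nabla f_{m'}|\ge c/2$.

A $c/2$-separated subset of the unit sphere has bounded size. Therefore so does any sequence of large indices along which $L_j$ grows by factors of at least $2/c$. By (5), the first large index has $L_j\le C(D_0+A)$, and thereafter $L_{j+1}\le3L_j/\epsilon$. The result follows. ∎

A unimodal $\pi$ tends to zero at infinity. Indeed, if $K(x)$ were unbounded, then $\{\pi\ge\pi(x)/2\}$ would be an unbounded convex set containing a ball, and so would have infinite volume. In particular, the set $K_*$ of maximizers of $\pi$ is non-empty and compact.

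**Lemma 6.** *Let $\pi$ be unimodal and let $\epsilon\in(0,1]$. There is a Lipschitz function $W\ge\operatorname{dist}(\cdot,K_*)$ such that*

$$W(y)\le W(x)-|x-y|\qquad\text{whenever}\qquad\operatorname{dist}(x,K(y))\ge\epsilon|x-y|.$$

**Proof.** A *marked path* is any sequence $x_0,\dots,x_n$ in which some steps of positive length are marked. A marked step $i$ must carry a unit function $f_i$ with $f_i\le0$ on $K(x_{i+1})$ and $f_i(x_i)\ge\epsilon|x_{i+1}-x_i|$. Let $L$ be the length of the path, let $B$ be the total length of its unmarked steps, and let $D_0=\max_if_i(x_0)_+$. We claim that, for some $C$, all marked paths satisfy

$$L\le C(D_0+B).\tag{6}$$

Granting this, let $W(x)$ be the supremum of $L-CB$ over marked paths starting at $x$. Since $D_0\le\operatorname{dist}(x,K_*)$, we have $0\le W<\infty$. Prefixing an unmarked step to a path shows that $W$ is $C$-Lipschitz. Prefixing a marked step gives the stated decrease. Taking $y$ to be the nearest point of $K_*$ gives the lower bound.

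*A minimal counterexample.* Call a subset $O$ of the unit sphere *tame* if (6) holds, with some constant, for all marked paths whose gradients lie in $O$. The empty set is tame. Suppose that the sphere is not.

Consider the compact sets which have no tame open neighbourhood. By compactness, the intersection of a chain of such sets is another. So by Zorn's lemma there is a minimal one, $N$, and $N\ne\emptyset$.

Let $w_1,\dots,w_k\in N$ be a basis of the span of $N$. Let $\Pi$ be the orthogonal projection onto this span, and put $w=\sum w_m$. Choose $\mu>0$ such that $\sum_m|w_m\cdot v|\ge\mu|\Pi v|$ for all $v$. Let $A_m$ be the cap $\{u:|u-w_m|<\mu/(4k)\}$ of the sphere.

By minimality, $N\setminus A_m$ has a tame open neighbourhood $O_m$. For small $\kappa$, the open $\kappa$-neighbourhood $N^\kappa$ of $N$ lies in $O_m\cup A_m$ for every $m$. We shall obtain a contradiction by showing that $N^\kappa$ is tame for small $\kappa$. The constants below do not depend on $\kappa$.

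*Blocks.* Take a marked path with gradients in $N^\kappa$. Cut it into blocks, completing a block as soon as its gradients have met every $A_m$. The last block may be incomplete.

Every stretch of consecutive steps within one block satisfies (6), with some constant $C_1\ge1$. Indeed, apart from the step which completes the block, its gradients lie in a single $O_m$. That step has length at most $(D_0+L')/\epsilon$, where $D_0$ refers to the stretch and $L'$ is the length of the rest of the stretch.

Suppose that $T\ge0$, and that every gradient $u$ in some complete block satisfies $u\cdot v\ge-T$. Taking $u\in A_m$ gives $w_m\cdot v\ge-T'$, where $T'=T+\frac\mu{4k}|\Pi v|+\kappa|v|$. Hence $w_m\cdot v\ge|w_m\cdot v|-2T'$. Summing over $m$,

$$w\cdot v\ge\tfrac\mu2|\Pi v|-2kT-2k\kappa|v|.\tag{7}$$

Let the $j$th complete block have length $\ell_j$ and unmarked length $b_j$. Let $y_j$ be a point of this block, endpoints included, at which $\pi$ is greatest. Put $y_0=x_0$ and $b_0=0$. Every function $f$ of block $j$ satisfies

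$$f\le0\text{ on }K(y_j),\qquad f(y_j)\ge-\ell_j.\tag{8}$$

In particular, the stretch from $y_j$ to the end of its block has $D_0=0$, and so has length at most $C_1b_j$. It follows that $|y_j-y_{j-1}|\le\ell_j+C_1b_{j-1}$.

Call block $j$ *regular* if $b_j+C_1b_{j-1}\le\ell_j/(2C_1)$. The sums of $\ell_j$ and of $|y_j-y_{j-1}|$ over the irregular blocks are at most $CB$. In a regular block, (6) provides a function $g_j$ whose value at the start of the block is at least $\ell_j/C_1-b_j$. Therefore

$$g_j(y_{j-1})\ge\ell_j/(2C_1)>0,\qquad|y_j-y_{j-1}|\le2\ell_j.$$

By (8), this implies $\pi(y_j)>\pi(y_{j-1})$.

*Runs.* Let blocks $l+1,\dots,m$ be a maximal run of regular blocks, of total length $\Lambda$. Then $y_l,\dots,y_m$, with the functions $g_{l+1},\dots,g_m$, form a descent. Lemma 5 applies to it with parameter $1/(4C_1)$ and $A=0$. Since $\Lambda\le2C_1\sum_j|y_j-y_{j-1}|$, we obtain

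$$\Lambda\le C_2\max_{l<j\le m}g_j(y_l).\tag{9}$$

Now $g_j(y_l)\le g_j(y_l)-g_j(y_m)\le|\Pi(y_l-y_m)|+2\kappa\Lambda$. So for small $\kappa$ we have $|\Pi(y_l-y_m)|\ge\Lambda/(2C_2)$.

Suppose that $l\ge1$. Since $y_m\in K(y_l)$, (8) allows us to apply (7) to block $l$, with $v=y_l-y_m$ and $T=\ell_l$. For small $\kappa$, this gives

$$w\cdot(y_l-y_m)\ge c\Lambda-2k\ell_l,\qquad c=\mu/(8C_2).$$

Here block $l$ is irregular. If instead $l=0$, then (9) gives $\Lambda\le C_2D_0$.

*Conclusion.* Let $p$ be the last irregular block, and put $S=\ell_1+\dots+\ell_p$. (If there is none, put $p=S=0$.) Adding the contributions of the runs and irregular blocks up to $p$, we get

$$w\cdot(x_0-y_p)\ge cS-C(D_0+B).$$

If $p\ge1$, then (7) also applies to block $p$, with $v=y_p-x_0$ and $T=\ell_p+D_0$. It gives

$$w\cdot(y_p-x_0)\ge-2k(\ell_p+D_0)-2k\kappa S.$$

For small $\kappa$, adding these two inequalities yields $S\le C(D_0+B)$.

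By (9), the run after block $p$ has length at most $C_2(D_0+S)$. The incomplete block has length at most $C_1(D_0+S'+B)$, where $S'$ is the length of all that precedes it. Thus (6) holds, and $N^\kappa$ is tame. This is the desired contradiction. ∎

## 4. Existence of a log-Lipschitz drift function.

In this section we assume that

**(H)** $\pi$ is unimodal, $\mathbf Ee^{\gamma|Z|}<\infty$ for some $\gamma>0$, and $P$ is geometrically ergodic.

Constants may depend on $\pi$ and $q$. We write $X_n$ for the exact chain.

We use two standard facts. First, if $K$ is closed and convex, and $B$ is a ball of radius $R$, then

$$\operatorname{Leb}\{y\in B:\operatorname{dist}(y,\partial K)\le r\}\le C_R\,r,\tag{10}$$

where $C_R$ depends only on $d$ and $R$. This follows from the coarea formula. Indeed, the level sets of the signed distance to $\partial K$ bound convex sets, so their area inside $B$ is at most that of $\partial B$.

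Second, a reversible geometrically ergodic kernel has norm at most some $\lambda\in(0,1)$ on the mean zero functions in $L^2(\pi)$ (Roberts and Rosenthal, 1997; Roberts and Tweedie, 2001). Hence for every set $A$,

$$\|\mathbf 1_AP\mathbf 1_A\|_{L^2(\pi)\to L^2(\pi)}\le\lambda+\pi(A).\tag{11}$$

Since $a$ is continuous, taking $A$ to be a small ball shows that $a\ge1-\lambda$ everywhere.

Let $A_x=\{y:\pi(y)\le\pi(x)\}$. Fix $\lambda_1\in(\lambda,1)$ and a ball $\mathcal B_0$ such that $\lambda+\pi(A_x)\le\lambda_1$ for $x\notin\mathcal B_0$.

We define *record times* $\tau_j$, with $\tau_0=0$, and write $Y_j=X_{\tau_j}$. If $Y_j\notin\mathcal B_0$, then $\tau_{j+1}$ is the first $n>\tau_j$ with $\pi(X_n)>\pi(Y_j)$. If $Y_j\in\mathcal B_0$, then $\tau_{j+1}=\tau_j$. The quantity

$$\Sigma_j=\sum_{\tau_j<i\le\tau_{j+1}}(1+|Z_i|)$$

bounds both the time taken and the distance travelled between two records.

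**Lemma 7.** *Under (H), there is $\Gamma\ge1$ such that $\mathbf E_x\Sigma_0^2\le\Gamma^2$ for all $x$.*

**Proof.** We may assume that $x\notin\mathcal B_0$. Put $A=A_x$ and $S=\{y\in A:|y-x|\le n^2\}$, and let $p(y)=q(y-x)\alpha(x,y)/\pi(y)$. Since $\alpha(x,y)^2\le\pi(y)/\pi(x)$, the norms in $L^2(\pi)$ satisfy

$$\|p\|^2\le\|q\|_\infty/\pi(x),\qquad\|\mathbf 1_S\|^2\le\pi(x)(2n^2)^d.$$

The factors $\pi(x)$ cancel in the product. Decomposing by the time $j$ of the first acceptance, we get

$$\mathbf P_x(\tau_1>n)\le\lambda^n+\mathbf P\Big(\sum_{i\le n}|Z_i|>n^2\Big)+\sum_{j=1}^n\lambda^{j-1}\big\langle p,(\mathbf 1_AP\mathbf 1_A)^{n-j}\mathbf 1_S\big\rangle.$$

By (11), the last sum is at most $Cn^{d+1}\lambda_1^n$. The middle term is at most $e^{-\gamma n^2}(\mathbf Ee^{\gamma|Z|})^n$. So $\tau_1$ has exponential tails, uniformly in $x$. Finally, $Z_i$ is independent of $\{\tau_1\ge i\}$, so that

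$$\|\Sigma_0\|_2\le\big\|1+|Z|\big\|_2\sum_{i\ge1}\mathbf P_x(\tau_1\ge i)^{1/2}.$$

The right side is bounded uniformly in $x$. ∎

Let $r_j=\operatorname{dist}(Y_j,K(Y_{j+1}))$. This measures the progress made by a record as a Euclidean distance, regardless of how steep $\pi$ is.

**Lemma 8.** *Under (H), there is $r\in(0,1]$ such that $\mathbf P_x(Y_1\notin\mathcal B_0,\ r_1<r)\le\frac12$ for all $x$.*

**Proof.** Let $m=\lceil8\Gamma\rceil$, so that $\mathbf P_x(\Sigma_0+\Sigma_1>m)\le\frac14$. On the rest of the event in question, there are $1\le i<j\le m$ such that proposals $i$ and $j$ are accepted, $X_i$ and $X_j$ lie within $m$ of $x$, and $0<\operatorname{dist}(X_i,K(X_j))<r$.

On the event that both proposals are accepted, $(X_i,X_j)$ has a density bounded by $\|q\|_\infty^2$. Integrate first over $X_i$, using (10), and then over $X_j$. The resulting probability is $O(r)$, uniformly in $x$. Now sum over $i,j$ and take $r$ small. ∎

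**Proposition 9.** *Under (H), there are a Lipschitz function $W\ge\operatorname{dist}(\cdot,K_*)$ and an integer $n$ such that $P^nW\le W-1$ outside a ball.*

**Proof.** Let $\Omega_n$ be the event that $Y_0,\dots,Y_n\notin\mathcal B_0$, that $\Sigma_0,\dots,\Sigma_n\le n^{2/3}$, and that

$$\sum_{i<j}\Sigma_i\le\Gamma j+n^{2/3},\qquad\sum_{i<j}r_i\ge\frac{rj}4-n^{2/3},\qquad0\le j\le n+1.$$

By Lemma 7 and the inequalities of Chebyshev and Doob, the conditions on the $\Sigma_i$ fail with probability $O(n^{-1/3})$. When $|x|$ is large enough, depending on $n$, they imply that $Y_0,\dots,Y_n\notin\mathcal B_0$.

For odd $i$, the event $\{Y_i\in\mathcal B_0\text{ or }r_i\ge r\}$ is determined by time $\tau_{i+1}$. By Lemma 8, it has conditional probability at least $\frac12$ given the past at time $\tau_{i-1}$. Applying Doob's inequality to the centred indicators of these events, we conclude that

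$$\mathbf P_x(\Omega_n^c)\le Cn^{-1/3}$$

for all sufficiently large $|x|$, with $C$ independent of $n$.

Suppose that $n$ is large and that $\Omega_n$ occurs. Let $m\le n$ be the last index with $\tau_m\le n$. Then $n<\tau_{m+1}\le\Gamma(m+1)+n^{2/3}$, so $m\ge n/(2\Gamma)$. Also

$$|X_n-Y_m|\le n^{2/3},\qquad|x-Y_m|\le2\Gamma n.$$

For $i<m$, choose a unit function $f_i$ with $f_i\le0$ on $K(Y_{i+1})$ and $f_i(Y_i)=r_i$. Then $Y_0,\dots,Y_m$ is a descent, with

$$R_j\ge\frac r{4\Gamma}L_j-2n^{2/3},\qquad L\ge R\ge\frac{rn}{8\Gamma}-n^{2/3}.$$

Lemma 5 gives $D_0\ge cn$, where $c\in(0,1)$ does not depend on $n$ or $x$. Every $f_i$ is non-positive on $K(Y_m)$, so

$$\operatorname{dist}(x,K(Y_m))\ge cn\ge\frac c{2\Gamma}|x-Y_m|.$$

Take $W$ from Lemma 6 with $\epsilon=c/(2\Gamma)$. It is essential that this choice does not depend on $n$. On $\Omega_n$ we have $W(X_n)-W(x)\le-cn+Cn^{2/3}$. In all cases $|W(X_n)-W(x)|\le C\sum_{i\le n}|Z_i|$. By the Cauchy–Schwarz inequality,

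$$P^nW(x)-W(x)\le-cn+Cn^{5/6}$$

for all sufficiently large $|x|$. It remains to fix $n$ large. ∎

Exponentiating $W$ gives a drift function for $P^n$. The usual passage from $P^n$ to $P$ need not preserve the log-Lipschitz property, because $\alpha(x,y)$ may vary arbitrarily fast with $x$. The next lemma shows that it can do so only on sets of small measure. Write

$$\operatorname{osc}_\rho g(y)=\sup_{|z-y|\le\rho}|g(z)-g(y)|,\qquad\bar q(z)=q(z)e^{\gamma|z|}.$$

**Lemma 10.** *Under (H), there is a function $\omega$ on $(0,1]$, with $\omega(\rho)\to0$ as $\rho\to0$, having the following property. If $\log F$ is $\gamma$-Lipschitz and $|g|\le F$, then*

$$\int\bar q(y-x)\,\frac{\operatorname{osc}_\rho(Jg)(y)}{F(y)}\,dy\le\omega(\rho),\qquad x\in\mathbf R^d.$$

*If $q$ is normal, we may take $\omega(\rho)=C\rho$.*

**Proof.** Let $D_\rho(y,w)\in[0,1]$ be the value at $y$ of $\operatorname{osc}_\rho\alpha(\cdot,w)$. Varying $q$ and $\alpha$ in turn gives

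$$\frac{\operatorname{osc}_\rho(Jg)(y)}{F(y)}\le\sup_{|v|\le\rho}\int|q(z-v)-q(z)|e^{\gamma|z|}dz+\int\bar q(w-y)D_\rho(y,w)\,dw.$$

The first term tends to zero by continuity of translation in $L^1(e^{\gamma|z|}dz)$. It is $O(\rho)$ for normal $q$.

For the second term, note that

$$1-\alpha(y,w)=\int_0^1\mathbf 1\{\pi(y)\ge\pi(w)/t\}\,dt.$$

As a function of $y$, this is an average of indicators of convex sets. So (10) gives $\int_BD_\rho(y,w)\,dy\le C_R\rho$ for every $w$ and every ball $B$ of radius $R$.

Now consider $\iint\bar q(y-x)\bar q(w-y)D_\rho(y,w)\,dw\,dy$. The region where $|y-x|\le R$ and $|w-y|\le R$ contributes at most $C'_R\rho$. The remainder contributes at most $2\|\bar q\|_1\int_{|z|>R}\bar q$. Let $\rho\to0$ and then $R\to\infty$. For normal $q$, we instead split the ranges of $y$ and $w$ into unit cubes and bound each factor $\bar q$ by its maximum there. These maxima are summable, which gives $O(\rho)$. ∎

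We can now prove the main result.

**Theorem 11.** *Suppose that $\pi$ is unimodal, that $q$ has an exponential moment, and that $P$ is geometrically ergodic. Then $P$ satisfies (2) for a ball $\mathcal B$ and a function $V$ such that $\log V$ is Lipschitz. Moreover, $ce^{c|x|}\le V(x)\le Ce^{C|x|}$ for some positive $c$ and $C$.*

**Proof.** Take $W$ and $n$ from Proposition 9, and put $F=e^{sW}$. We have $e^t\le1+t+t^2e^{|t|}$ and $|W(X_n)-W(x)|\le C\sum_{i\le n}|Z_i|$. So we can fix $s>0$ small enough that $\log F$ is $\gamma$-Lipschitz and $P^nF\le(1-s/2)F$ outside a ball. Define $\theta\in(0,1)$ by $\theta^n=1-s/2$, and let

$$V_0=\sum_{j=0}^{n-1}\theta^{-j}P^jF.$$

Then $F\le V_0\le CF$, and $PV_0\le\theta V_0$ outside a ball.

It remains to regularize $V_0$. Choose $\beta>0$ with $2\beta\le\min(1-\theta,1-\lambda)$, so that $a\ge2\beta$. Define the positive operator $Tg=Jg/(a-\beta)$. At any point, the inequality $Pg\le(1-\beta)g$ is equivalent to $Tg\le g$.

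Let $V_1=TV_0$. Then $cF\le V_1\le CF$. (For the lower bound, choose $R$ with $\mathbf P(|Z|>R)\le\beta$; then $JF\ge\beta e^{-\gamma R}F$.) Outside a ball we have $JV_0\le(a-2\beta)V_0$. Hence $V_1\le(1-\beta)V_0+C$ everywhere. Applying $T$, and using $V_1\to\infty$, we get

$$TV_1\le(1-\beta/2)V_1\qquad\text{outside a ball.}$$

Furthermore, $\operatorname{osc}_\rho V_1\le C\big(\operatorname{osc}_\rho(JV_0)+F\operatorname{osc}_\rho(J1)\big)$. Lemma 10, used with the weights $F$ and $1$, gives $T(\operatorname{osc}_\rho V_1)\le C\omega(\rho)F$. Fix $\rho$ so small that this is at most $\beta V_1/2$.

Finally, take the Lipschitz envelope of $\log V_1$, by setting

$$V(x)=\sup_zV_1(z)e^{-\Lambda|z-x|},\qquad\Lambda>\gamma.$$

Then $\log V$ is $\Lambda$-Lipschitz, and $V_1\le V\le CF$. If $\Lambda$ is large enough, the terms with $|z-x|>\rho$ are at most $V_1(x)$, so that $V\le V_1+\operatorname{osc}_\rho V_1$. Outside a ball, we therefore have

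$$TV\le TV_1+T(\operatorname{osc}_\rho V_1)\le V_1\le V.$$

Since $PV$ is bounded on bounded sets, a constant multiple of $V$ satisfies (2). The growth bounds follow from $cF\le V\le CF$. ∎

## 5. Rate of convergence under roundoff error.

We use Harris' theorem in the following form (Hairer and Mattingly, 2011). Suppose that a kernel $Q$ satisfies $QV\le\theta V+b$, where $V\ge1$ and $\theta<1$. Suppose also that $Q(x,\cdot)\ge\eta\nu(\cdot)$ on $\{V\le R\}$, where $\nu$ is a probability measure, $\eta>0$ and $R>2b/(1-\theta)$. Then $Q$ has a unique stationary distribution $\mu$, and $|Q^nf-\mu(f)|\le M\varrho^nV$ whenever $|f|\le V$. The constants $M$ and $\varrho<1$ depend only on $\theta,b,R,\eta$.

**Theorem 12.** *Assume (H), and let $V$ be as in Theorem 11. There are $\delta_0>0$, $M<\infty$ and $\varrho<1$ with the following property. For every roundoff function with $M_h\le\delta_0$, the chain (1) has a unique stationary distribution $\widetilde\pi$, and*

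$$\sup_{|f|\le V}\big|\widetilde P^nf(x)-\widetilde\pi(f)\big|\le MV(x)\varrho^n,\qquad x\in\mathbf R^d,\quad n\ge0.$$

**Proof.** As in Roberts, Rosenthal and Schwartz (1998), we use the identity $\widetilde PV=P(V\circ h)$. Since $\log V$ is uniformly continuous, (2) gives $\widetilde PV\le\theta V+b'$, with $\theta<1$, once $\delta_0$ is small. Thus $\widetilde P^nV\le\theta V+b''$ for all $n\ge1$, where $b''=b'/(1-\theta)$. Fix $R>2b''/(1-\theta)$, and choose $R'\ge\zeta$ with $\{V\le R\}\subseteq\{|x|\le R'\}$.

For $|x|\le R'$ we have $P(x,dy)\ge c\,\mathbf 1\{|y-x|\le\zeta\}\,dy$. Take $\delta_0\le\zeta/8$. Let $x'$ be the point reached by moving $x$ a distance $\min(|x|,\zeta/2)$ towards $0$. An accepted proposal within $\zeta/8$ of $x'$ is rounded to a point of norm at most $\max(|x|-\zeta/4,\zeta/4)$.

So after $n_1=\lceil4R'/\zeta\rceil$ steps, the rounded off chain is within $\zeta/4$ of $0$ with probability bounded below. One more step gives $\widetilde P^{n_1+1}(x,\cdot)\ge\eta\nu_h(\cdot)$. Here $\nu_h$ is the image under $h$ of the uniform distribution on $\{|y|\le\zeta/2\}$, and $\eta$ does not depend on $h$.

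Apply Harris' theorem to $Q=\widetilde P^{n_1+1}$. By uniqueness, its stationary distribution is also stationary for $\widetilde P$. The bound on $\widetilde P^nV$ handles the intermediate times. ∎

**Remark.** Since $V(x)\le Ce^{C|x|}$, each of these chains is within $\epsilon$ of its stationary distribution after $O(1+|x|+\log(1/\epsilon))$ steps, however light the tails of $\pi$. The drift function $\pi^{-1/2}$ would give $\log(1/\pi(x))$ in place of $|x|$, even for the exact chain.

We can now answer the question of Section 1.

**Corollary 13.** *For a proposal $q$ on $\mathbf R^d$ satisfying the assumptions of Section 1, the following are equivalent.*

*(a) $q$ has an exponential moment.*

*(b) Whenever $\pi$ is unimodal and $P$ is geometrically ergodic, (2) holds for a ball $\mathcal B$ with $\log V$ uniformly continuous.*

*(c) Whenever $\pi$ is unimodal and $P$ is geometrically ergodic, $\widetilde P$ is geometrically ergodic for all $h$ with $M_h$ sufficiently small.*

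*(d) Whenever $\pi$ is log-concave and $P$ is geometrically ergodic, the chain rounded off by $h_\delta$ is geometrically ergodic for some sequence of $\delta$ tending to zero.*

**Proof.** Theorem 11 shows that (a) implies (b).

The proof of Theorem 12 used only (2), the uniform continuity of $\log V$, and the fact that $V(x)\to\infty$ as $|x|\to\infty$. The last property is automatic. Indeed, (2) gives $V(x)\ge\mathbf E_x(1-\beta)^{-\tau}$, where $\tau$ is the hitting time of $\mathcal B$, and $\tau\to\infty$ in probability as $|x|\to\infty$. So (b) implies (c).

Clearly (c) implies (d). By Proposition 3, (d) implies (a). ∎

## 6. Closeness of the stationary distributions.

The uniform drift condition also controls the bias caused by roundoff. For the quantitative statement we use Poisson's equation, as in Glynn and Meyn (1996), together with Lemma 10.

**Theorem 14.** *Assume (H). Then $\widetilde\pi$ converges weakly to $\pi$ as $M_h\to0$. If in addition $q$ is normal, then there is $C$ such that*

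$$|\widetilde\pi(f)-\pi(f)|\le CM_h$$

*for every $1$-Lipschitz $f$, and every roundoff function with $h\circ h=h$ and $M_h\le\min(\delta_0,1)$.*

**Proof.** The drift inequality for $\widetilde P$ gives $\widetilde\pi(V)\le b''$, so the measures $\widetilde\pi$ are tight. For bounded Lipschitz $f$,

$$|\widetilde\pi(f)-\widetilde\pi(Pf)|=|\widetilde\pi(P(f\circ h-f))|\le\operatorname{Lip}(f)\,M_h.$$

Since $Pf$ is bounded and continuous, every weak limit point as $M_h\to0$ is stationary for $P$. It therefore equals $\pi$.

For the second statement, put $\rho=M_h$, which we may assume is positive, and let $g=\sum_{n\ge0}(P^nf-\pi(f))$. Let $F$ be as in the proof of Theorem 11. We have $|f-\pi(f)|\le CF$, so Theorem 12 for the exact chain gives $|g|\le CF$. The equation $g-Pg=f-\pi(f)$ can be written as $g=(Jg+f-\pi(f))/a$. Hence

$$\operatorname{osc}_\rho g\le C\big(\operatorname{osc}_\rho(Jg)+F\operatorname{osc}_\rho(J1)+\rho\big),$$

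and Lemma 10 gives $J(\operatorname{osc}_\rho g)\le C\rho F$.

Since $h\circ h=h$, the measure $\widetilde\pi$ is concentrated on the fixed points of $h$. At such points, $\widetilde Pg-Pg=J(g\circ h-g)$. Therefore

$$|\widetilde\pi(f)-\pi(f)|=|\widetilde\pi(\widetilde Pg-Pg)|\le\widetilde\pi\big(J(\operatorname{osc}_\rho g)\big)\le C\rho\,\widetilde\pi(F).$$

Since $\widetilde\pi(F)$ is bounded uniformly in $h$, this proves the result. ∎

**Remark.** The order $M_h$ cannot be improved. For $h=h_\delta$ and $f=\operatorname{dist}(\cdot,\delta\mathbf Z^d)$, we have $\widetilde\pi(f)=0$, while $\pi(f)\ge c\delta$ for small $\delta$.
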